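# Entropy Minimization with Lattice Bounds: A Direct Proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Borwein, Lewis, and Limber on minimizing a convex integral over a strip $[\alpha,\beta]$ subject to finitely many moment constraints. The measure is finite, the moment functions are bounded, the integrand is lower semicontinuous and strictly convex with finite conjugate, and there is a strictly feasible function of finite entropy. One perturbation of that function shows that the dual problem has a solution, and any dual solution gives the unique primal solution by truncation. No duality theorem, quasi relative interior, or conjugacy theorem for integral functionals is used. The original hypotheses of essential smoothness and completeness of the measure are not needed.

## 1. Introduction

This paper concerns the form of the solution to an entropy minimization problem with pointwise bounds. Let $(K,\mu)$ be a finite measure space, let $\alpha<\beta$ a.e. be measurable functions with values in $[-\infty,+\infty]$, and fix $\psi_1,\dots,\psi_n\in L^\infty(K,\mu)$ and $b\in\mathbb R^n$. Let $\phi\colon\mathbb R\to(-\infty,+\infty]$ be a proper lower semicontinuous convex function, strictly convex on its domain, whose conjugate $\phi^*$ is finite everywhere. These hypotheses are in force throughout. The problem is

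$$\inf\left\{\int_K\phi(x)\,d\mu:\ x\in L^1,\ \alpha\le x\le\beta,\ \int_K x\psi_i\,d\mu=b_i,\ i=1,\dots,n\right\}.\tag{P}$$

Such problems arise in spectral estimation, crystallography, and shape preserving interpolation. Typical integrands, with $0\log0=0$ and value $+\infty$ outside the indicated range, are the following.

- Boltzmann–Shannon: $\phi(u)=u\log u$ for $u\ge0$.
- Fermi–Dirac: $\phi(u)=u\log u+(1-u)\log(1-u)$ for $0\le u\le1$.
- $L^p$ estimation: $\phi(u)=|u|^p/p$, where $1<p<\infty$.

Borwein, Lewis, and Limber [2, Theorem 4.3] solved (P) under the strict feasibility condition (CQ) below, for $\phi$ essentially smooth and $\mu$ complete. They showed that the solution is $(\phi^*)'(\sum_i\bar\lambda_i\psi_i)$ truncated to the strip, where $\bar\lambda$ solves a dual problem in $\mathbb R^n$. Their proof conjugates the objective by Rockafellar's theorem on normal integrands [8] and establishes Fréchet differentiability of the conjugate on $L^\infty$. It then computes the quasi relative interior of the objective's domain and applies the duality theory of Borwein and Lewis [1].

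Later work on related problems keeps part of this apparatus. Lindstrom [6] avoids the quasi relative interior for constant bounds, but uses Fenchel duality and the conjugacy theorem. Csiszár and Matúš [3] treat general, possibly nondifferentiable, integrands on the half-line by conjugating the value function, using a theorem on interchanging integration and minimization. Zălinescu [10] verifies directly that a feasible function of the expected form is optimal, which leaves its existence to be shown.

The proof below gives the whole theorem of [2], including existence, from elementary facts about integration and about convex functions on $\mathbb R$ and $\mathbb R^n$. Its ingredients have classical sources.

- Proving existence by directly optimizing the dual function is familiar from particular moment problems, as in Mead and Papanicolaou [7]. Korman, McCann, and Seis [5] use coercivity of a dual functional for transport with density bounds.
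- Bounding multipliers by means of a strictly feasible point is the usual way of exploiting Slater's condition.
- Our feasibility step is the envelope argument associated with Danskin [4], and the last step is the standard Lagrangian sufficiency argument (compare [10]).

The simplification comes from estimate (4.1). It makes this elementary approach work under (CQ) alone, even when the strictly feasible function comes arbitrarily close to the edges of the strip.

## 2. Preliminary Definitions

Write $\iota=\inf\operatorname{dom}\phi$ and $\sigma=\sup\operatorname{dom}\phi$. Being convex, $\phi$ is continuous on $(\iota,\sigma)$. Its conjugate is $\phi^*(v)=\sup_u\{uv-\phi(u)\}$, and we need one standard fact about it:

$$(\phi^*)'\text{ exists and is continuous, and }(\phi^*)'(v)\text{ is the unique minimizer of }u\mapsto\phi(u)-uv.\tag{2.1}$$

Indeed, the minimizers form the set $\partial\phi^*(v)$ [9, Theorem 23.5]. This is the nonempty closed interval between the one-sided derivatives of the finite convex function $\phi^*$ at $v$, and strict convexity of $\phi$ reduces it to a point. Finally, a differentiable convex function on $\mathbb R$ has a continuous derivative.

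Let $I(t)=\{u\in\mathbb R:\alpha(t)\le u\le\beta(t)\}$, and let $\phi_t$ equal $\phi$ on $I(t)$ and $+\infty$ elsewhere. The symbols $\vee$ and $\wedge$ denote maximum and minimum, so $\alpha(t)\vee w\wedge\beta(t)$ is the point of $I(t)$ nearest to $w$. This truncation is $1$-Lipschitz in $w$, and it lies between $w$ and any given point of $I(t)$.

For $x\in L^1$ and $\lambda\in\mathbb R^n$ put

$$F(x)=\int_K\phi(x)\,d\mu,\qquad (Ax)_i=\int_Kx\psi_i\,d\mu,\qquad A^*\lambda=\sum_{i=1}^n\lambda_i\psi_i.$$

Since $\phi\ge-\phi^*(0)$, the integral $F(x)$ is well defined in $(-\infty,+\infty]$. We identify functions that agree a.e., and set

$$C=\{x\in L^1:\ \alpha\le x\le\beta\text{ a.e.},\ F(x)<\infty\}.$$

From now on we assume the constraint qualification of [2], and fix a function $\hat x$ satisfying it:

$$\exists\,\hat x\in L^1\text{ with }A\hat x=b,\quad F(\hat x)\in\mathbb R,\quad \alpha\vee\iota<\hat x<\beta\wedge\sigma\ \text{ a.e.}\tag{CQ}$$

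## 3. The Lagrangian Functional

For $x\in C$ and $\lambda\in\mathbb R^n$ define

$$L(x,\lambda)=F(x)+\langle b-Ax,\lambda\rangle=F(x)-\int_K(x-\hat x)A^*\lambda\,d\mu.\tag{3.1}$$

The candidate solutions and the dual objective are

$$x_\lambda=\alpha\vee(\phi^*)'(A^*\lambda)\wedge\beta,\qquad D(\lambda)=\langle b,\lambda\rangle-\int_K(\phi_t)^*(A^*\lambda(t))\,d\mu(t).$$

Both arise from minimizing $L(\cdot,\lambda)$ pointwise.

**Lemma 3.1.** *For every $\lambda\in\mathbb R^n$, the function $x_\lambda$ belongs to $C$ and is the unique minimizer of $L(\cdot,\lambda)$ on $C$. Moreover, $D(\lambda)=L(x_\lambda,\lambda)\in\mathbb R$.*

*Proof.* Put $y=A^*\lambda$ and $z=(\phi^*)'(y)$. Both are in $L^\infty$, and $x_\lambda$ is measurable. Fix $t$ outside a null set and let $q(u)=\phi(u)-uy(t)$. By (2.1), the unique minimizer of $q$ is $z(t)$.

If $u\in I(t)$ and $u\ne x_\lambda(t)$, then $u\ne z(t)$ and $x_\lambda(t)=\theta z(t)+(1-\theta)u$ for some $\theta\in(0,1]$. Convexity therefore gives

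$$q(x_\lambda(t))<q(u)\qquad\text{for all }u\in I(t)\cap\operatorname{dom}\phi,\ u\ne x_\lambda(t).\tag{3.2}$$

Comparing with $u=\hat x(t)$, we obtain

$$|x_\lambda|\le|z|+|\hat x|,\qquad \phi(x_\lambda)\le\phi(\hat x)+(x_\lambda-\hat x)y\qquad\text{a.e.},$$

so $x_\lambda\in C$. For any other $x\in C$, taking $u=x(t)$ in (3.2) and integrating gives $L(x_\lambda,\lambda)<L(x,\lambda)$.

Finally, (3.2) shows that $(\phi_t)^*(y(t))=x_\lambda(t)y(t)-\phi(x_\lambda(t))$ a.e. This function is integrable, and $D(\lambda)=L(x_\lambda,\lambda)$ follows. ∎

## 4. The Form of the Solution

We first solve the dual problem. This is the step that needs the strict inequalities in (CQ).

**Lemma 4.1.** *The function $D$ attains its supremum over $\mathbb R^n$.*

*Proof.* Let $\delta(t)$ be the first of the numbers $1,\frac12,\frac13,\dots$ for which both points $u=\hat x(t)\pm\delta(t)$ satisfy

$$u\in I(t)\qquad\text{and}\qquad\phi(u)\le\phi(\hat x(t))+1.$$

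Such a number exists a.e., by (CQ) and the continuity of $\phi$ on $(\iota,\sigma)$. The function $\delta$ is measurable, since for each $k$ the set where $1/k$ qualifies is measurable.

Given $\lambda$, the function $x=\hat x+\delta\operatorname{sign}(A^*\lambda)$ lies in $C$ and has $F(x)\le F(\hat x)+\mu(K)$. Hence Lemma 3.1 and (3.1) give

$$D(\lambda)\le L(x,\lambda)\le F(\hat x)+\mu(K)-\int_K\delta\,|A^*\lambda|\,d\mu.\tag{4.1}$$

Since $0<\delta\le1$ a.e., the last integral is a norm on the subspace $V=(\ker A^*)^\perp$ of $\mathbb R^n$. By Lemma 3.1, $D$ is an infimum of affine functions, so it is upper semicontinuous. Thus $\{\lambda\in V:D(\lambda)\ge D(0)\}$ is nonempty and compact, and $D$ attains its supremum over $V$. By (3.1), $D(\lambda)$ depends only on $A^*\lambda$, so this is also its supremum over $\mathbb R^n$. ∎

Now let $\bar\lambda$ be any maximizer of $D$, and put $\bar x=x_{\bar\lambda}$ and $r=b-A\bar x$. We show that $r=0$. For $\lambda=\bar\lambda+sr$ with $s>0$, Lemma 3.1 gives

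$$L(x_\lambda,\lambda)=D(\lambda)\le D(\bar\lambda)\le L(x_\lambda,\bar\lambda).$$

Subtracting the last term from the first and dividing by $s$ yields

$$\langle b-Ax_\lambda,r\rangle\le0.\tag{4.2}$$

Truncation is $1$-Lipschitz and $(\phi^*)'$ is uniformly continuous on bounded intervals, so

$$\|x_\lambda-\bar x\|_\infty\le\big\|(\phi^*)'(A^*\bar\lambda+sA^*r)-(\phi^*)'(A^*\bar\lambda)\big\|_\infty\to0\qquad\text{as }s\downarrow0.$$

Hence $Ax_\lambda\to A\bar x$, and in the limit (4.2) becomes $\langle r,r\rangle\le0$. Thus $A\bar x=b$.

Any other feasible $x$ either has $F(x)=+\infty$ or lies in $C$. In the second case, Lemma 3.1 gives

$$F(x)=L(x,\bar\lambda)>L(\bar x,\bar\lambda)=F(\bar x).$$

So $\bar x$ is the unique solution of (P), and $F(\bar x)=D(\bar\lambda)$. This completes the proof of the main result.

**Theorem 4.2.** *Let $(K,\mu)$ be a finite measure space, let $\alpha<\beta$ a.e. be extended real valued measurable functions, and let $\psi_1,\dots,\psi_n\in L^\infty$ and $b\in\mathbb R^n$. Suppose that $\phi\colon\mathbb R\to(-\infty,+\infty]$ is proper, lower semicontinuous, convex, and strictly convex on its domain, and that $\phi^*$ is finite everywhere. If* (CQ) *holds, then the value of* (P) *is finite and equals*

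$$\max_{\lambda\in\mathbb R^n}\left\{\langle b,\lambda\rangle-\int_K(\phi_t)^*(A^*\lambda(t))\,d\mu(t)\right\},$$

*the maximum being attained. Problem* (P) *has exactly one solution, and for every maximizer $\bar\lambda$ that solution is*

$$\bar x=\alpha\vee(\phi^*)'(A^*\bar\lambda)\wedge\beta.$$

This contains [2, Theorem 4.3], which assumes in addition that $\phi$ is essentially smooth, that $\mu$ is complete, and that the value of (P) is finite.

## 5. Examples

In the first two examples we assume (CQ) and write $y=A^*\bar\lambda$.

1. *The classical entropies.* For the three integrands of the Introduction, Theorem 4.2 recovers the respective solutions found in [2]:

$$\alpha\vee e^{y-1}\wedge\beta,\qquad \alpha\vee\frac{e^y}{1+e^y}\wedge\beta,\qquad \alpha\vee\big(|y|^{1/(p-1)}\operatorname{sign}y\big)\wedge\beta.$$

2. *A nonsmooth integrand.* The function $\phi(u)=|u|+u^2/2$ is not essentially smooth, but Theorem 4.2 applies to it. Here $\phi^*(v)=\frac12\big((|v|-1)^+\big)^2$, so

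$$\bar x=\alpha\vee\big((|y|-1)^+\operatorname{sign}y\big)\wedge\beta.$$

3. *Failure of* (CQ). Take the Boltzmann–Shannon entropy on $K=[0,1]$ with Lebesgue measure, and let $\alpha=0$, $\beta=+\infty$, $n=1$, $\psi_1=1$, and $b=0$. The only feasible function is $0$, which leaves no room for the perturbation in Lemma 4.1. The dual function $D(\lambda)=-e^{\lambda-1}$ has no maximizer. Thus the strict inequalities in (CQ) cannot be replaced by weak ones.

## 6. Conclusions

The truncation theorem follows from minimizing the Lagrangian pointwise and then testing it at two functions. Testing at $\hat x+\delta\operatorname{sign}(A^*\lambda)$ shows that a dual solution exists. Testing at $x_{\bar\lambda+sr}$ shows that every dual solution produces a feasible function, which is then optimal.

The argument also bounds the dual solutions. Since $D(\bar\lambda)\ge D(0)\ge-\phi^*(0)\mu(K)$, estimate (4.1) gives

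$$\int_K\delta\,|A^*\bar\lambda|\,d\mu\le F(\hat x)+\big(1+\phi^*(0)\big)\mu(K).$$

When the $\psi_i$ are linearly independent in $L^\infty$, this confines a numerical search for $\bar\lambda$ to a compact set determined by the data and $\hat x$.
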